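# One Potential at a Time: Sketching the Nonlinear Directed Laplacian of Balanced Digraphs and Tournaments

Claude

*Autonomous unpublished manuscript*

**Abstract.** An unweighted Eulerian digraph can require $\Omega(n^{3/2})$ arcs in every reweighted subgraph that approximates the energy
$$Q_G^+(x)=\sum_{(u,v)\in E}w_{uv}(x_u-x_v)_+^2$$
on all potentials at once. We ask how many arcs a random subgraph needs if it only has to be within $1\pm\varepsilon$ on each fixed potential with probability $2/3$. For undirected graphs, this relaxation saves a factor of about $1/\varepsilon$. Here it changes the exponent of $n$.

Let $n$ be large and let $\varepsilon$ be below a universal constant. For cut balance at most $\beta$, the worst-case answer is $\Theta(\min\{n^2,\sqrt\beta\,n^{4/3}\varepsilon^{-2/3}\})$ for simple unweighted digraphs and $\Theta(\min\{n^2,\sqrt\beta\,n^{3/2}/\varepsilon\})$ for weighted digraphs. For tournaments it is $\widetilde\Theta(\min\{n^2,n\varepsilon^{-4/3}\})$, although $\widetilde O(n/\varepsilon)$ bits suffice if the sketch need not be a subgraph.

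We also obtain a directed analogue of Foster's theorem: the largest sum of directed arc resistances in a simple unweighted Eulerian digraph is $\Theta(n^{4/3})$. In the same class, however, preserving all pairwise directed resistances within a fixed factor can require $\Omega(n^{3/2})$ arcs.

## 1 Introduction

Cut balance permits nearly linear directed cut sparsifiers [5], but it does not permit nearly linear sparsifiers for real potentials [22]. Let $G=(V,E,w)$ be an $n$-vertex digraph with positive weights. All our digraphs are simple: they have no loops and at most one arc for each ordered pair. The digraph is *$\beta$-balanced* if $w(\delta^+(S))\le\beta\,w(\delta^-(S))$ for every $S\subseteq V$. It is Eulerian exactly when it is $1$-balanced. With $t_+=\max\{t,0\}$, put
$$Q_G^+(x)=\sum_{(u,v)\in E}w_{uv}(x_u-x_v)_+^2,\qquad K_G(x)=\sum_{(u,v)\in E}w_{uv}(x_u-x_v)^2 .$$
The first expression is the energy of the nonlinear directed Laplacian [21].

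Yoshida [22] studied subgraphs that approximate $Q_G^+(x)$ for all $x$ simultaneously. For constant error, he showed that the worst-case size over unweighted Eulerian digraphs is $\widetilde\Theta(n^{3/2})$. For tournaments, he proved the upper bound $\widetilde O(n/\varepsilon^3)$. Tildes hide factors polylogarithmic in $n/\varepsilon$.

His lower bound inspects the sparsifier and then builds a potential from the missing arcs. We ask how much of this obstruction remains when the potential is fixed first. A *graphical $\varepsilon$-sketch* of $G$ is a random nonnegatively reweighted subgraph $H$ such that
$$\mathbb P\big[\,|Q_H^+(x)-Q_G^+(x)|\le\varepsilon Q_G^+(x)\,\big]\ge\tfrac23\qquad\text{for each }x\in\mathbb R^V.\tag{1}$$
Let $\operatorname{sk}_\varepsilon(G)$ be the infimum of $\mathbb E|E(H)|$ over such sketches. A *general $\varepsilon$-sketch* for a class of digraphs is a randomized encoding from which a decoder estimates $Q_G^+(x)$ with the same guarantee. Its size is its maximum length in bits.

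### 1.1 Our results

We begin with the quantity that measures how much of the energy single arcs can carry. We then give the sketch sizes and a contrasting lower bound for flows.

**Balanced digraphs: a directed Foster theorem.** The *directed resistance* $R_G(s,t)$ is the minimum of $\sum_e f_e^2/w_e$ over nonnegative unit flows $f$ from $s$ to $t$. It equals $\sup_x\{2(x_s-x_t)-Q_G^+(x)\}$; see [13] and [22, Proposition 2.1]. Optimizing the scale of $x$ shows that it is the least constant satisfying
$$(x_s-x_t)_+^2\le R_G(s,t)\,Q_G^+(x)\qquad\forall x.\tag{2}$$
Define $\Phi(G)=\sum_{(u,v)\in E}w_{uv}R_G(u,v)$. For a connected undirected graph, the corresponding sum is $n-1$ by Foster's theorem [11].

**Theorem 1.1 (Sum of directed resistances).** Let $n\ge8$ and $\beta\ge1$. The supremum of $\Phi(G)$ over $\beta$-balanced $n$-vertex digraphs is
$$\Theta\big(\min\{n^2,\sqrt\beta\,n^{4/3}\}\big)\ \text{ without weights},\qquad \Theta\big(\min\{n^2,\sqrt\beta\,n^{3/2}\}\big)\ \text{ with weights}.$$

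The same exponents govern sketches. In the next two theorems, $n_0$ and $\varepsilon_0>0$ are universal constants.

**Theorem 1.2 (Sketches of balanced digraphs).** Let $n\ge n_0$, $\beta\ge1$ and $0<\varepsilon\le\varepsilon_0$. The supremum of $\operatorname{sk}_\varepsilon(G)$ over $\beta$-balanced $n$-vertex digraphs is
$$\Theta\Big(\min\Big\{n^2,\frac{\sqrt\beta\,n^{4/3}}{\varepsilon^{2/3}}\Big\}\Big)\ \text{ without weights},\qquad \Theta\Big(\min\Big\{n^2,\frac{\sqrt\beta\,n^{3/2}}{\varepsilon}\Big\}\Big)\ \text{ with weights}.$$
Both lower bounds also hold for the number of bits in a general $\varepsilon$-sketch.

The implied constants are universal. In particular, they do not depend on the ratio between weights.

**Tournaments: subgraphs are not optimal sketches.** Let $\mathrm{TT}_n$ be the tournament on $[n]$ with arcs $i\to j$ for $i<j$.

**Theorem 1.3 (Sketches of tournaments).** Let $n\ge n_0$ and $0<\varepsilon\le\varepsilon_0$.

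1. Every $n$-vertex tournament $T$ has $\operatorname{sk}_\varepsilon(T)=O(n\varepsilon^{-4/3}\log^3n)$.
2. We have $\operatorname{sk}_\varepsilon(\mathrm{TT}_n)=\Omega(\min\{n^2,n\varepsilon^{-4/3}\})$, even if (1) is required only for $x\in\{0,1\}^n$.
3. Tournaments have general $\varepsilon$-sketches with $O(n\varepsilon^{-1}\log^2(n/\varepsilon))$ bits.

**Pairwise resistances: the saving does not extend to flows.** In undirected graphs, the size $\widetilde O(n/\varepsilon)$ of a graphical sketch also suffices to preserve all pairwise resistances [7]. The directed analogue fails.

**Theorem 1.4 (Preserving directed resistances).** Fix $\kappa\ge1$. For infinitely many $n$ there is an unweighted Eulerian $n$-vertex digraph $G$ such that every reweighted subgraph $H$ with
$$R_G(s,t)\le R_H(s,t)\le\kappa R_G(s,t)\qquad\forall s,t$$
has $\Omega_\kappa(n^{3/2})$ arcs. For weighted Eulerian digraphs, the bound is $\Omega_\kappa(n^2)$.

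Rescaling $H$ covers two-sided approximations. Preserving all potentials preserves all resistances [22, Corollary 1.4]. For Eulerian digraphs and small constant error, the worst-case numbers of arcs are therefore as follows.

| | Each fixed potential | All pairwise resistances | All potentials |
|---|---|---|---|
| Unweighted | $\Theta(n^{4/3})$ | $\widetilde\Theta(n^{3/2})$ | $\widetilde\Theta(n^{3/2})$ [22] |
| Weighted | $\Theta(n^{3/2})$ | $\Theta(n^2)$ | $\Theta(n^2)$ |

Our upper bounds are existence statements. We make no claim about construction time.

### 1.2 Technical overview

We explain informally where the exponents come from.

**Balanced digraphs.** Suppose that all degrees are $d$. We split the drop along $u\to v$ at two intermediate values: the mean over the outneighbors of $u$, and the mean over the inneighbors of $v$. The positive parts of the two outer pieces are controlled by $Q_G^+$. The middle piece requires the larger energy $K_G$, but a trace identity bounds its square by $O(K_G/d^2)$ on a typical arc.

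If $K_G\le\mu Q_G^+$, this gives $\Phi(G)=O(n\sqrt\mu)$. Sampling with all weighted degrees held fixed cancels the leading contribution of the outer pieces and gives sketches with $O(n\sqrt\mu/\varepsilon)$ arcs. In an unweighted Eulerian digraph, setting aside $O(n^2/\ell)$ arcs reduces $\mu$ to $\ell$. The terms $n^2/\ell$ and $n\sqrt\ell/\varepsilon$ agree at $\ell=(\varepsilon n)^{2/3}$.

**Tournaments.** Consider arcs of $\mathrm{TT}_n$ of length about $D$. A cut of value $O(D)$ can select an arbitrary subset of the arcs from one vertex to $\sqrt D$ consecutive vertices. If half of these arcs are missing, a random selection has error of order $D^{1/4}$. Thus many arcs must be kept whenever $D^{-3/4}\gg\varepsilon$.

For the upper bound, we preserve the weight from each vertex to short intervals, and from short intervals to each vertex. The variance then depends only on the oscillation of the potential inside these intervals. A bounded potential of small energy has little such oscillation.

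### 1.3 Relation to previous work

The closest work is [22]. We use its cycle inequality and its comparison of a tournament with the outdegree order. Our layered examples build on its cyclic blow-ups, and Lemma 4.1 adapts its comparison of coordinates with neighboring block averages. Its upper bounds give sketches with $\widetilde O(n^{3/2}/\varepsilon+n/\varepsilon^2)$ arcs for unweighted Eulerian digraphs and $\widetilde O(n/\varepsilon^3)$ arcs for tournaments. The former uses a sampling bound of Munteanu and Omlor [18] that is linear in $\mu$.

Undirected graphs have spectral sparsifiers with $O(n/\varepsilon^2)$ edges [4], and Foster's theorem underlies sampling by effective resistance [20]. Andoni et al. [1] introduced sketches for one query at a time. Jambulapati and Sidford [16] achieved size $\widetilde O(n/\varepsilon)$ for Laplacian forms. Chu et al. [7] achieved it with subgraphs, and Lau, Wang and Zhou [17] improved the logarithmic factors for unweighted graphs. The idea of reducing variance by fixing degrees comes from this line of work.

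For cuts in $\beta$-balanced digraphs, the sketch size is $\widetilde\Theta(\min\{n^2,n\sqrt\beta/\varepsilon\})$ by Cen et al. [5] and Cheng et al. [6]. Like [6], our lower bound queries products of subsets in blocks of side about $1/\varepsilon$.

Lemma 2.1 is a form of the sub-isotropic rounding of Bansal [2], based on Bansal and Garg [3]. Lemma 2.2 is analogous to the leverage-reducing reweighting of Cohen et al. [8]. Lemma 3.1 extends an argument of Huang et al. [15] from Eulerian digraphs to bounded circulations.

Gurvich [14] studied metric properties of resistances in networks of one-way conductors. Eulerian digraphs also have $O(n/\varepsilon^2)$-arc sparsifiers in the matrix sense [19], a guarantee that does not give relative error for $Q_G^+$.

### 1.4 Organization

Section 2 proves a variance bound for arbitrary weighted digraphs. Section 3 proves Theorems 1.1, 1.2 and 1.4. Section 4 treats transitive tournaments, and Section 5 completes Theorem 1.3. Two probabilistic lemmas are proved in the appendix.

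## 2 Directed Energy and Dependent Sampling

This section bounds the sampling error by the geometric mean of $Q_G^+$ and $K_G$. We also write $Q_F^+$ and $K_F$ for the energies of an arc set $F$. The letter $C$ denotes a universal constant that may vary.

### 2.1 Rounding with prescribed sums

Every sketch in this paper is sampled using the following lemma.

**Lemma 2.1 (Dependent rounding).** Let $F$ be a finite set, $w\in\mathbb R_{>0}^F$ and $p\in(0,1]^F$. Let $\mathcal S$ be a family of subsets of $F$. There is a random vector $\widehat w\ge0$ with mean $w$ such that, almost surely,
$$\widehat w(S)=w(S)\quad(S\in\mathcal S),\qquad|\operatorname{supp}\widehat w|\le\sum_ep_e+2|\mathcal S|+2 .$$
For every $q\in\mathbb R^F$ and every $h\in\operatorname{span}\{\mathbf 1_S:S\in\mathcal S\}$, it satisfies
$$\operatorname{Var}\langle\widehat w,q\rangle\le2\sum_{e:\,p_e<1}\frac{w_e^2(q_e-h_e)^2}{p_e}.$$

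The proof is in Appendix A. The vector $h$ appears only in the analysis, so it may depend on the queried potential.

### 2.2 Splitting a drop at neighborhood means

We first reduce a few weights so that no arc dominates a weighted degree. For arc weights $c$, let $c^+(u)$ and $c^-(v)$ denote the weighted outdegree and indegree.

**Lemma 2.2 (Truncation).** For every $G$ and every real $d\ge1$, there are weights $0\le c\le w$ that differ from $w$ on at most $2nd$ arcs and satisfy $c_{uv}\le\min\{c^+(u),c^-(v)\}/d$ on every arc.

*Proof.* For $\eta>0$, Brouwer's theorem on the box $0\le c\le w$ gives a solution of
$$c_{uv}=\min\{w_{uv},\ \eta+c^+(u)/d,\ \eta+c^-(v)/d\}\qquad((u,v)\in E).$$
At most $d$ arcs leaving $u$ attain the second value, because their weights sum to at most $c^+(u)$. Likewise, at most $d$ arcs entering $v$ attain the third. Hence $c_e<w_e$ on at most $2nd$ arcs. Let $\eta\to0$ along a sequence on which this arc set is constant and $c$ converges. ∎

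Fix such weights. For the rest of this subsection, consider only arcs with $c_e>0$. For an arc $e=(u,v)$ and a potential $x$, define
$$m_u^+=\frac{\sum_zc_{uz}x_z}{c^+(u)},\qquad m_v^-=\frac{\sum_zc_{zv}x_z}{c^-(v)} .$$
Set $a_u=x_u-m_u^+$, $y_e=m_u^+-m_v^-$ and $b_v=m_v^--x_v$. Then
$$x_u-x_v=a_u+y_e+b_v.\tag{3}$$
Jensen's inequality and $c\le w$ give
$$\begin{aligned}\sum_uc^+(u)(a_u)_+^2&\le Q_G^+(x),&\sum_uc^+(u)a_u^2&\le K_G(x),\\ \sum_vc^-(v)(b_v)_+^2&\le Q_G^+(x),&\sum_vc^-(v)b_v^2&\le K_G(x).\end{aligned}\tag{4}$$
Put $\psi_e=c_e^2/(c^+(u)c^-(v))$. By Lemma 2.2,
$$\sum_e\psi_e\le\frac1d\sum_{(u,v)}\frac{c_{uv}}{c^+(u)}\le\frac nd.\tag{5}$$

**Lemma 2.3 (The middle term).** There are numbers $\theta_e\ge0$, independent of $x$, such that $\sum_e\theta_e\le2n/d$ and $c_ey_e^2\le\theta_eK_G(x)$ for every $x$.

*Proof.* Form an undirected bipartite graph with an edge $u^+v^-$ of weight $c_{uv}$ for every arc, omitting isolated vertices. Its random-walk matrix $P$ has an eigenbasis $(\phi_i)$ that is orthonormal in the degree-weighted inner product, with eigenvalues $\lambda_i\in[-1,1]$. Writing $\nabla_e\phi=\phi(u^+)-\phi(v^-)$, we have
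$$\sum_ec_e\,\nabla_e\phi_i\,\nabla_e\phi_j=(1-\lambda_i)\mathbf 1\{i=j\}.$$
Give each copy of a vertex $u$ the value $x_u$, and expand this vector as $z=\sum_it_i\phi_i$. Then
$$\sum_i(1-\lambda_i)t_i^2\le K_G(x),\qquad y_e=\nabla_e(Pz)=\sum_{\lambda_i<1}\lambda_it_i\nabla_e\phi_i .$$
Cauchy–Schwarz proves the required inequality with
$$\theta_e=c_e\sum_{\lambda_i<1}\frac{\lambda_i^2}{1-\lambda_i}(\nabla_e\phi_i)^2 .$$
Finally, $\sum_e\theta_e=\sum_{\lambda_i<1}\lambda_i^2\le\operatorname{tr}P^2=2\sum_e\psi_e\le2n/d$. ∎

### 2.3 Variance and resistance bounds

We now apply (3) to the sampling error and to the energy of a single arc.

**Theorem 2.4 (Geometric-mean error).** For every weighted digraph $G$ and every $d\ge1$, there is a random reweighted subgraph $H$ with at most $11nd$ arcs and the same weighted indegrees and outdegrees as $G$ such that, for every $x$,
$$\mathbb E\,Q_H^+(x)=Q_G^+(x),\qquad\operatorname{Var}Q_H^+(x)\le\frac{110}{d^2}\,Q_G^+(x)K_G(x).$$

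*Proof.* Keep the arcs with $c_e<w_e$ at their original weights. Apply Lemma 2.1 to the other arcs, taking their out-stars and in-stars as $\mathcal S$ and
$$p_e=\min\{1,d^2(\theta_e+\psi_e)\}.$$
Then $\sum_ep_e\le3nd$. The number of arcs is at most $2nd+3nd+4n+2\le11nd$.

Fix $x$, and abbreviate $Q=Q_G^+(x)$, $K=K_G(x)$ and $\Delta_e=x_u-x_v$. In Lemma 2.1 take $q_e=(\Delta_e)_+^2$ and $h_e=(a_u)_+^2+(b_v)_+^2$. Suppressing indices, (3) gives
$$|\Delta_+^2-(a+b)_+^2|\le|y|\,(\Delta_++a_++b_+).$$
Checking the possible signs of $a$ and $b$ gives
$$|(a+b)_+^2-a_+^2-b_+^2|\le2a_+|b|+2|a|b_+ .$$
Consequently,
$$(q_e-h_e)^2\le5\big[y^2(\Delta_+^2+a_+^2+b_+^2)+4a_+^2b^2+4a^2b_+^2\big].$$

On a sampled arc with $p_e<1$, we have $w_e=c_e$ and
$$\frac{c_e^2y_e^2}{p_e}\le\frac{c_eK}{d^2},\qquad\frac{c_e^2}{p_e}\le\frac{c^+(u)c^-(v)}{d^2}.$$
Multiply the bracket by $c_e^2/p_e$ and sum over these arcs. By (4), its first term contributes at most $3QK/d^2$. For each of the other two terms, extend the sum to all ordered pairs $(u,v)$. The sum then factors, and (4) bounds it by $4QK/d^2$. Lemma 2.1 gives variance at most $2\cdot5\cdot11\,QK/d^2$. ∎

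**Corollary 2.5.** Let $F\subseteq E$ and $\mu\ge1$ satisfy $K_F(x)\le\mu Q_G^+(x)$ for all $x$. For $0<\varepsilon\le1$,
$$\Phi(G)\le|E\setminus F|+14n\sqrt\mu,\qquad\operatorname{sk}_\varepsilon(G)\le|E\setminus F|+220\,n\sqrt\mu/\varepsilon .$$

*Proof.* Apply Section 2.2 to $F$ with $d=\sqrt\mu$. If $c_e=w_e$, then (3), (4) and Lemma 2.3 give
$$w_e(x_u-x_v)_+^2\le3\Big(\frac{c_e}{c^+(u)}+\frac{c_e}{c^-(v)}+\mu\theta_e\Big)Q_G^+(x).$$
By (2), these arcs contribute at most $6n+6\mu n/d$ to $\Phi(G)$. Every other arc contributes at most one, and there are at most $|E\setminus F|+2nd$ of them. This proves the first bound.

For the second, keep $E\setminus F$ and apply Theorem 2.4 to $F$ with $d=20\sqrt\mu/\varepsilon$. The variance is at most $\varepsilon^2Q_G^+(x)^2/3$, so Chebyshev's inequality gives (1). ∎

### 2.4 Anticoncentration

The lower bounds use Erdős's form of the Littlewood–Offord inequality [10]. Suppose that at least $m$ of the real numbers $z_i$ have absolute value at least $h>0$, and let $Z$ be a uniformly random set of indices. The sum $\sum_{i\in Z}z_i$ lies in any given half-open interval of length $h$ with probability at most $m^{-1/2}$. Thus, for all real $t$ and $r\ge0$,
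$$\mathbb P\Big[\Big|t+\sum_{i\in Z}z_i\Big|\le r\Big]\le\frac{2r/h+1}{\sqrt m}.\tag{6}$$
Appendix A derives the following bilinear version. Put $c_0=10^{-6}$.

**Lemma 2.6.** Let $s\ge10^6$, and let $X\in\mathbb R^{s\times s}$ have at least $s^2/8$ entries of absolute value at least one. For independent uniform $S,T\subseteq[s]$ and every real $t$,
$$\mathbb P\big[\,|t+\mathbf 1_S^\top X\mathbf 1_T|\le c_0s\,\big]\le1/20 .$$

## 3 The $n^{4/3}$ and $n^{3/2}$ Thresholds for Balanced Digraphs

This section matches Corollary 2.5 with layered examples. By Hoffman's circulation theorem, $G$ is $\beta$-balanced if and only if it has a circulation $f$ with $w\le f\le\beta w$; see also [9]. If the bounds are integers, $f$ can be chosen integral.

### 3.1 Upper bounds from cycle decompositions

We bound $\mu$ using the following inequality from [22, Lemma 3.2]. If $Z$ is an unweighted directed cycle of length at most $\ell$, then
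$$K_Z(x)\le\ell\,Q_Z^+(x).\tag{7}$$
We also use a theorem of Fox, Keevash and Sudakov [12]. For $\ell\ge3$, an $n$-vertex digraph with no directed cycle of length at most $\ell$ has a vertex order with at most $Cn^2/\ell^2$ backward arcs.

**Lemma 3.1 (Short cycles under balance).** Let $G$ be unweighted and $\beta$-balanced, and let $\ell\ge3$ be an integer. There is $F\subseteq E$ with $|E\setminus F|\le C\sqrt\beta\,n^2/\ell$ and $K_F\le2\beta\ell\,Q_G^+$.

*Proof.* Take an integral circulation with values between $1$ and $\lceil\beta\rceil\le2\beta$. While its support contains a directed cycle of length at most $\ell$, subtract one unit along that cycle. Let $F$ consist of the arcs whose value ends at zero. Each arc of $F$ lies on a subtracted cycle, and each arc of $G$ lies on at most $2\beta$ of them. Summing (7) proves the energy bound.

Let $m=|E\setminus F|$. Order the vertices so that at most $Cn^2/\ell^2$ of these $m$ arcs point backward. The remaining circulation sends equal flow in both directions across each prefix cut, and its nonzero values lie in $[1,2\beta]$. Each prefix cut is therefore crossed by at most $C\beta n^2/\ell^2$ remaining arcs. Summing over prefixes, their lengths in the order total at most $C\beta n^3/\ell^2$.

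No two remaining arcs are antiparallel, so at most $n$ have any given length. At least half therefore have length at least $m/(2n)$. Hence $m^2/(4n)\le C\beta n^3/\ell^2$. ∎

*Proof of the upper bounds in Theorems 1.1 and 1.2.* Both quantities are at most $n^2$. With weights, decompose a circulation $w\le f\le\beta w$ into simple cycles. Inequality (7) gives $K_G\le\beta n\,Q_G^+$, and Corollary 2.5 applies with $F=E$.

Without weights, we may assume $\varepsilon n\ge1$. Lemma 3.1 and Corollary 2.5 give
$$\operatorname{sk}_\varepsilon(G)\le C\sqrt\beta\,\big(n^2/\ell+n\sqrt\ell/\varepsilon\big).$$
Take $\ell=3\lceil(\varepsilon n)^{2/3}\rceil$. The same calculation with $\varepsilon=1$ bounds $\Phi(G)$. ∎

### 3.2 Lower bounds from wide and thin layers

Our examples place many arcs between wide layers and return the flow through a long sequence of thinner ones.

Let $a'\le a\le n/8$ be powers of two. Put $k=\lfloor n/(4a)\rfloor$ and $L=\lfloor n/(4a')\rfloor-1$. Arrange layers
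$$V_1,\dots,V_k,U_0,\dots,U_L$$
in a directed cycle. Each $V_i$ consists of $a$ pairs of vertices, and each $U_j$ consists of $a'$ pairs. From every pair in a layer to every pair in the next, insert one of the two directed perfect matchings. Add isolated vertices to reach $n$.

Between consecutive layers with $a_1$ and $a_2$ pairs, set $f_e=a^2/(a_1a_2)$ and $w_e=\lceil f_e/\beta\rceil$. A vertex in a layer with $a_1$ pairs receives and sends $a^2/a_1$ units of $f$. Thus $f$ is an integral circulation with $w\le f\le\beta w$, and the digraph is $\beta$-balanced. Arcs between consecutive $V_i$ have weight one. If $a\le\sqrt\beta\,a'$, all arcs have weight one.

Mark one vertex of each pair. The matchings between consecutive $V_i$ are determined by the adjacencies between marked vertices. These form an arbitrary string $M\in\{0,1\}^N$, where
$$N=(k-1)a^2\ge na/12 .$$
Fix all other matchings and call the digraph $G_M$.

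For $i<k$, $S\subseteq V_i$ and $T\subseteq V_{i+1}$, define a potential $x^{S,T}$ as follows. It equals one on $S\cup(V_{i+1}\setminus T)\cup V_{i+2}\cup\dots\cup V_k$ and zero on the rest of $V_1\cup\dots\cup V_k$. On $U_j$ it equals $1-j/L$. The only positive drops go from $S$ to $T$ or from $U_j$ to $U_{j+1}$. Hence every reweighted subgraph $H$ satisfies
$$Q_H^+(x^{S,T})=w_H(S,T)+\Gamma_H,\tag{8}$$
where $\Gamma_H$ does not depend on $i,S,T$. For $H=G_M$, it is also independent of $M$. Since $L\ge n/(12a')$, its value in that case is
$$\Gamma=\frac{2a'^2}{L}\Big\lceil\frac{a^2}{\beta a'^2}\Big\rceil\le\frac{24}{n}\Big(a'^3+\frac{a'a^2}{\beta}\Big).$$

Write $\langle t\rangle$ for the largest power of two not exceeding $\min\{t,n/8\}$. Given a power of two $s\le n/8$, choose
$$\begin{array}{lll}a'=\langle(ns^2)^{1/3}\rangle,&a=\langle\sqrt\beta\,a'\rangle&\text{in the unweighted case},\\ a'=1,&a=\langle s\sqrt{\beta n}\rangle&\text{in the weighted case}.\end{array}$$
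In both cases $s\le a$ and $\Gamma\le48s^2$. The respective values of $N$ are
$$\Omega\big(\min\{n^2,\sqrt\beta\,n^{4/3}s^{2/3}\}\big)\quad\text{and}\quad\Omega\big(\min\{n^2,\sqrt\beta\,n^{3/2}s\}\big).\tag{9}$$

*Proof of the lower bounds in Theorem 1.1.* Take $s=1$ and let $M$ be all ones. For each of the $N$ arcs $u\to v$ recorded by $M$, the potential $x^{\{u\},\{v\}}$ has a unit drop on that arc and energy at most $49$. By (2), $\Phi(G_M)\ge N/49$. ∎

*Proof of the lower bounds in Theorem 1.2.* Take $s=\langle c_0/(98\varepsilon)\rangle$. Suitable $n_0$ and $\varepsilon_0$ ensure $s\ge10^6$. By (9), it suffices to prove lower bounds of $\Omega(N)$.

Split the marked vertices of each $V_i$ into groups of size $s$. A *block* is a pair of groups in consecutive layers, so the blocks partition the coordinates of $M$. A *test* chooses a uniform block and independent uniform subsets $S,T$ of its two groups, and queries $x^{S,T}$. Its energy is at most $49s^2$, so its permitted error is at most $c_0s/2$.

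For graphical sketches, let $M$ be all ones. Fix a realization $H$ and a block in which at least half of the arcs are omitted. On that block, the matrix $w_H-w$ has at least $s^2/2$ entries equal to $-1$. By (8) and Lemma 2.6, the test succeeds with conditional probability at most $1/20$. A sketch must therefore keep more than half of a uniform block with probability at least $2/3-1/20>1/2$. Thus $\mathbb E|E(H)|\ge N/4$.

For general sketches, the Gilbert–Varshamov bound gives $2^{\Omega(N)}$ strings at pairwise Hamming distance at least $N/4$. Any two differ in at least $s^2/8$ positions in at least one eighth of the blocks. By Lemma 2.6, their test energies differ by more than $c_0s$ with probability greater than $1/10$.

Take the median of a constant number of independent sketches, so that each query fails with probability at most $1/100$. Fix the randomness of the encoder and decoder so that the average failure probability over strings and tests is at most $1/100$. At least half of the strings then fail on at most a $1/50$ fraction of tests. Two such strings cannot share an encoding, since their energies would then differ by more than $c_0s$ with probability at most $1/25$. Hence $\Omega(N)$ bits are necessary. ∎

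### 3.3 Pairwise resistances

To prove Theorem 1.4, we attach terminals that can be reached cheaply only through many vertices of a layer.

*Proof of Theorem 1.4.* Let $b$ be large and put $k=\lceil27\kappa b\rceil+2$. Take layers $V_0,\dots,V_{k-1}$ of size $b$, with all arcs from $V_i$ to $V_{i+1\bmod k}$. Add a vertex $t_i$ for each layer. For each $v\in V_i$, add a new vertex $v'$ and the triangle $v\to v'\to t_i\to v$. The resulting unweighted digraph is Eulerian and has $n=\Theta_\kappa(b^2)$ vertices.

Let $H$ satisfy the hypothesis. We use three facts.

- The only arc entering $v'$ is $v\to v'$, so $R_G(v,v')=1$. Hence $w_H(v,v')\le1$.
- From $u\in V_i$ there are $b$ arc-disjoint paths of length three to $t_{i+1}$. Hence $R_H(u,t_{i+1})\le3\kappa/b$.
- A unit flow from $u\in V_0$ to $t_{k-1}$ sends at least one unit through each of $k-1$ disjoint sets of $b^2$ arcs. Hence $R_H(u,t_{k-1})\ge(k-1)/b^2>27\kappa/b$.

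Fix $u\in V_0$ and decompose an optimal unit flow from $u$ to $t_1$ in $H$ into paths. Let $\theta$ be the total value of the paths whose first two arcs lead through $V_1$ to $V_2$. Each such path must visit $V_{k-2}$.

Suppose that $\theta\ge1/2$. Stop these paths when they first reach $V_{k-2}$ and multiply their values by $1/\theta$. This flow costs at most $12\kappa/b$. Continue it to $t_{k-1}$ by a convex combination of optimal flows from vertices of $V_{k-2}$, which costs at most $3\kappa/b$. The square root of the cost is a norm, so the combined flow costs at most $27\kappa/b$. This contradicts the third fact.

Let $d_u$ be the number of outneighbors of $u$ in $V_1$ that $H$ retains. Since $\theta<1/2$, more than half of the flow uses $u\to u'$ or one of the arcs $v\to v'$ at these outneighbors. These $d_u+1$ arcs have weight at most one, so
$$\frac1{4(d_u+1)}\le\frac{3\kappa}b .$$
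By symmetry, the same bound holds in every layer. Thus $|E(H)|\ge kb\,(b/(12\kappa)-1)=\Omega_\kappa(n^{3/2})$.

For the weighted example, keep only $V_0$, $V_1$, the arcs between them, and the triangles at $V_1$. Add a path $z_0\to\dots\to z_L$ with arc weights $b^2$, where $L=\lceil12\kappa b\rceil$. Add arcs of weight $b$ from $V_1$ to $z_0$ and from $z_L$ to $V_0$. This digraph is Eulerian, and $n=O_\kappa(b)$.

Again $w_H(v,v')\le1$, and $R_H(u,t_1)\le3\kappa/b$ for $u\in V_0$. Sending $\theta$ units along the long path costs $\theta^2R_H(z_0,z_L)\ge\theta^2L/b^2$. An optimal flow from $u$ to $t_1$ therefore sends at most half a unit along it. The rest uses paths $u\to v\to v'\to t_1$, which forces $d_u\ge b/(12\kappa)$. Summing over $V_0$ gives $\Omega_\kappa(n^2)$ arcs. ∎

## 4 Sketching Transitive Tournaments

This section establishes the exponent $4/3$ for $\mathrm{TT}_n$. We prove the upper bound for every subset of its arcs, as Section 5 will require.

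### 4.1 Oscillation inside short intervals

A bounded potential of small energy is close to a step function.

**Lemma 4.1 (Step approximation).** Let $y\in[-\tau,\tau]^D$ satisfy $Q_{\mathrm{TT}_D}^+(y)\le\mathcal E$, and let $L$ divide $D$. Partition $[D]$ into consecutive intervals of length $L$. There is a vector $\bar y$, constant on each interval, with
$$\|y-\bar y\|_2^2\le48L\tau^2+6\mathcal E/L .$$

*Proof.* Let $m_1,\dots,m_k$ be the interval means. Put $M_r=\max_{j\le r}m_j$ for $1\le r\le k$, and put $M_0=-\tau$ and $M_{k+1}=\tau$. For $i$ in interval $r$, set $\bar y_i=M_r$. Then
$$|y_i-\bar y_i|\le(M_{r+1}-M_{r-1})+(y_i-M_{r+1})_++(M_{r-1}-y_i)_+ .$$
Apply Jensen's inequality on interval $r+1$, and on an earlier interval whose mean is $M_{r-1}$. This gives
$$(y_i-M_{r+1})_+^2\le\frac1L\sum_{j>i}(y_i-y_j)_+^2,\qquad(M_{r-1}-y_i)_+^2\le\frac1L\sum_{j<i}(y_j-y_i)_+^2 .$$
When the required interval does not exist, the left side is zero. The differences $M_{r+1}-M_{r-1}$ are nonnegative and sum to at most $4\tau$. Squaring and summing yields $\|y-\bar y\|_2^2\le3(16L\tau^2+2\mathcal E/L)$. ∎

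Now let $g\le D$ be powers of two. Let $I,M,J\subseteq[n]$ be disjoint intervals of length $D$, in this order. Divide $I$ and $J$ into consecutive *groups* of size $g$. Let $\Pi$ be the orthogonal projection on $\mathbb R^D$ that subtracts the mean of each group.

**Lemma 4.2 (Arc energies after removing group means).** For a potential $x$, let $\mathcal E$ be its energy on $\mathrm{TT}_n[I\cup M\cup J]$. Put $Y_{uv}=(x_u-x_v)_+^2$ for $u\in I$ and $v\in J$. Then
$$\|\Pi Y\Pi\|_{\mathrm F}^2\le C(g+\sqrt D)\,\mathcal E^2/D^2 .$$

*Proof.* Translate $x$ so that zero is a median of its values on $M$. Put $\tau=\sqrt{2\mathcal E/D}$ and write $t_-=(-t)_+$. The arcs from $I$ to $M$ and from $M$ to $J$ show that
$$\|(x_I)_+\|_2\le\tau,\qquad\|(x_J)_-\|_2\le\tau .$$
In particular, $x\le\tau$ on $I$ and $x\ge-\tau$ on $J$. Clipping $x$ to $[-\tau,\tau]$ therefore leaves $Y$ unchanged. It increases neither these norms nor any arc energy, so assume it has been done.

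Apply Lemma 4.1 with $L$ the least power of two that is at least $\max\{g,\sqrt D\}$. Since $\Pi$ annihilates the resulting step functions,
$$\|\Pi x_I\|_2^2+\|\Pi x_J\|_2^2\le C\tau^2(g+\sqrt D).$$

The quantity $|Y_{uv}-Y_{u'v}-Y_{uv'}+Y_{u'v'}|$ is twice the area of
$$\{(t,s):t\text{ lies between }x_u\text{ and }x_{u'},\ s\text{ lies between }x_v\text{ and }x_{v'},\ t>s\}.$$
Every point of this set has $t>0$ or $s<0$. The quantity is thus at most
$$2\,|(x_u)_+-(x_{u'})_+|\,|x_v-x_{v'}|+2\,|x_u-x_{u'}|\,|(x_v)_--(x_{v'})_-| .$$
Square this bound and sum over ordered pairs $u,u'$ in a common group and $v,v'$ in a common group. The left sides sum to $4g^2\|\Pi Y\Pi\|_{\mathrm F}^2$. For any vector $y$, the corresponding sum of $(y_u-y_{u'})^2$ is $2g\|\Pi y\|_2^2$. Hence
$$\|\Pi Y\Pi\|_{\mathrm F}^2\le8\|\Pi(x_I)_+\|_2^2\,\|\Pi x_J\|_2^2+8\|\Pi x_I\|_2^2\,\|\Pi(x_J)_-\|_2^2\le C\tau^4(g+\sqrt D).\qquad∎$$

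### 4.2 Rounding at every distance

We apply Lemma 4.2 on a dyadic partition of the arcs.

**Proposition 4.3.** Let $n\ge2$, let $F\subseteq E(\mathrm{TT}_n)$, and let $\rho\ge1$ be a power of two. There is a random reweighting $H$ of $F$ with $O(n\rho\log n)$ arcs such that, for every $x$,
$$\mathbb E\,Q_H^+(x)=Q_F^+(x),\qquad\operatorname{Var}Q_H^+(x)\le C\rho^{-3/2}\log n\cdot Q_{\mathrm{TT}_n}^+(x)^2 .$$

*Proof.* We may assume that $n$ is a power of two, because appending vertices of value $\max_ix_i$ adds no energy. Keep the $O(n\rho)$ arcs of $F$ of length less than $2\rho$.

For every other arc, take the largest $D$ for which its endpoints lie in distinct, nonadjacent dyadic intervals $I,J$ of length $D$. Then $D\ge\rho$. By maximality, one or two dyadic intervals of that length separate $I$ from $J$. Call $(I,J)$ the *cell* of the arc, and let $M$ be the dyadic interval of length $D$ following $I$. There are at most $2n/D$ cells of size $D$.

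Round the cells independently by Lemma 2.1, with $g=D/\rho$ and $p_e=1/g$. Preserve the weight from each vertex of $I$ to each group of $J$, and from each group of $I$ to each vertex of $J$. There are at most $2D\rho$ constraints, and the probabilities sum to at most $D\rho$. Each value of $D$ therefore contributes $O(n\rho)$ arcs.

We have
$$Y-\Pi Y\Pi=(\mathrm{Id}-\Pi)Y+\Pi Y(\mathrm{Id}-\Pi).$$
The $(u,v)$ entry of the first term depends only on $v$ and the group of $u$. That of the second depends only on $u$ and the group of $v$. The restriction of this matrix to the arcs of the cell is thus a valid choice of $h$. By Lemma 4.2, the cell has variance at most
$$2g\|\Pi Y\Pi\|_{\mathrm F}^2\le C\Big(\frac1{\rho^2}+\frac1{\rho\sqrt D}\Big)\mathcal E^2\le C\rho^{-3/2}\mathcal E^2 .$$
For fixed $D$, each vertex lies in at most six of the sets $I\cup M\cup J$. Their energies sum to at most $6Q_{\mathrm{TT}_n}^+(x)$, and each is at most $Q_{\mathrm{TT}_n}^+(x)$. Summing the variances over cells and over the $O(\log n)$ values of $D$ completes the proof. ∎

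### 4.3 A lower bound from cuts

Two cuts that differ in one vertex isolate the arcs leaving that vertex.

*Proof of Theorem 1.3(2).* Put $\ell=\lfloor\min\{(200\varepsilon)^{-2/3},\sqrt{n/2}\}\rfloor$. Suitable $n_0$ and $\varepsilon_0$ ensure $\ell\ge200$. Choose $u\le n-\ell^2$ uniformly. Split $\{u+1,\dots,u+\ell^2\}$ into $\ell$ consecutive intervals of length $\ell$, and choose one of them, $W$, uniformly. For uniform $Z\subseteq W$, put
$$S=(W\setminus Z)\cup\{v:v>\max W\}.$$
The cuts $S$ and $S\cup\{u\}$ have values at most $\ell^2$ and $2\ell^2$. In a reweighted subgraph $H$, the difference of their errors is
$$t+\sum_{v\in Z}(w_H(u,v)-1),$$
where $t$ does not depend on $Z$. A sketch succeeds on both cuts with probability at least $1/3$, and this difference then has absolute value at most $3\varepsilon\ell^2$.

Condition on $H,u,W$. If at least half of the arcs from $u$ to $W$ are omitted, (6) bounds the probability of such a small difference by
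$$(6\varepsilon\ell^2+1)\sqrt{2/\ell}\le1/6 .$$
So more than half are retained with probability at least $1/6$. The arc sets for different pairs $(u,W)$ are disjoint. Therefore $\mathbb E|E(H)|\ge(n-\ell^2)\ell^2/12\ge n\ell^2/24$. ∎

## 5 Extending the Sketch to All Tournaments

It remains to combine Proposition 4.3 with Theorem 2.4. Number the vertices of a tournament $T$ by nonincreasing outdegree. Yoshida [22, Theorem 5.2] proved that, in this numbering,
$$Q_{\mathrm{TT}_n}^+(x)\le C\log n\cdot Q_T^+(x)\qquad\forall x.\tag{10}$$
Let $F$ and $B$ be the sets of forward and backward arcs of $T$. The reverse of each arc of $B$ belongs to $\mathrm{TT}_n$. As in [22, Lemma 5.3], it follows that
$$K_B(x)\le Q_T^+(x)+Q_{\mathrm{TT}_n}^+(x)\le C\log n\cdot Q_T^+(x).\tag{11}$$

*Proof of Theorem 1.3(1).* Independently apply Proposition 4.3 to $F$ and Theorem 2.4 to $B$. The union has unbiased energy. By (10) and (11), its variance is at most
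$$C\big(\rho^{-3/2}\log^3n+d^{-2}\log n\big)Q_T^+(x)^2 .$$
Take $\rho=\Theta(\varepsilon^{-4/3}\log^2n)$ and $d=\Theta(\varepsilon^{-1}\sqrt{\log n})$, with sufficiently large constants. Chebyshev's inequality gives (1). The number of arcs is $O(n\rho\log n+nd)=O(n\varepsilon^{-4/3}\log^3n)$. ∎

*Proof of Theorem 1.3(3).* Comparing the two tournaments pair by pair gives
$$Q_T^+(x)=Q_{\mathrm{TT}_n}^+(x)+Q_B^+(x)-Q_B^+(-x).$$
Store the vertex numbering, which determines the first term exactly. Also store the subgraph $H$ obtained by applying Theorem 2.4 to $B$. Its weights are at most $n$, because it preserves degrees. Round them down to multiples of $1/d$.

Before rounding, $Q_H^+(x)$ and $Q_H^+(-x)$ each have standard deviation at most $\sqrt{110}\,K_B(x)/d$. Rounding changes each by at most $K_B(x)/d$. By (11) and Chebyshev's inequality, a sufficiently large $d=\Theta(\varepsilon^{-1}\log n)$ gives the required accuracy. The encoding uses $O(nd\log(nd))=O(n\varepsilon^{-1}\log^2(n/\varepsilon))$ bits. ∎

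## A Rounding and Anticoncentration Estimates

We give the two proofs deferred from Section 2.

*Proof of Lemma 2.1.* We will set $\widehat w_e=w_ez_e/p_e$. Let $\mathcal P$ be the set of $z\in[0,1]^F$ satisfying the $r=|\mathcal S|+1$ equations
$$\sum_ez_e=\sum_ep_e,\qquad\sum_{e\in S}\frac{w_ez_e}{p_e}=w(S)\quad(S\in\mathcal S).$$
Call a positive semidefinite matrix $U$ *admissible* if $U\preceq2\operatorname{diag}(U)$. Admissible matrices form a closed convex cone.

Let $J\subseteq F$ have more than $2r$ elements. Let $W$ be the space of vectors supported on $J$ that satisfy the homogeneous equations, so that $\dim W>|J|/2$. We claim that some admissible matrix of trace one has range in $W$.

Suppose not. As $U$ ranges over positive semidefinite matrices of trace one with range in $W$, the matrices $2\operatorname{diag}(U)-U$ form a compact convex set disjoint from the positive semidefinite cone. Separation gives a matrix $A\succeq0$ on $\mathbb R^J$ with
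$$y^\top Ay>2\,y^\top\operatorname{diag}(A)\,y\qquad\text{for all unit }y\in W .$$
By compactness, we may add a small multiple of the identity and assume that $\Lambda=\operatorname{diag}(A)$ is invertible. The matrix $\Lambda^{-1/2}A\Lambda^{-1/2}$ is then positive semidefinite, has trace $|J|$, and has more than $|J|/2$ eigenvalues exceeding two. This contradiction proves the claim.

Consider the probability distributions on $\mathcal P$ with mean $p$ and admissible covariance. They form a weakly compact set containing the point mass at $p$. Choose one that maximizes the trace of the covariance, and let $z$ have this distribution.

Suppose that, with positive probability, more than $2r$ coordinates of $z$ lie in $(0,1)$. Then there are $J$ with $|J|>2r$ and $\eta>0$ for which the event $z_J\in[\eta,1-\eta]^J$ has probability $\pi>0$. Take $U$ from the claim. Independently of $z$, choose a vector $y$ from an orthonormal eigenbasis of $U$, with probabilities given by the eigenvalues, and give it a uniform sign. Then $y\in W$, $\mathbb Ey=0$ and $\mathbb Eyy^\top=U$. On the stated event, replace $z$ by $z+\eta y$. The new vector lies in $\mathcal P$ and has mean $p$. Its covariance has increased by the admissible matrix $\pi\eta^2U$, contrary to maximality.

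Thus $z$ almost surely has at most $2r$ fractional coordinates. At most $\sum_ep_e$ coordinates equal one, which proves the support bound. Finally, $\langle\widehat w,h\rangle$ is constant and $\operatorname{Var}z_e\le p_e(1-p_e)$. Admissibility gives
$$\operatorname{Var}\langle\widehat w,q\rangle=\operatorname{Var}\langle\widehat w,q-h\rangle\le2\sum_e\frac{1-p_e}{p_e}\,w_e^2(q_e-h_e)^2 .\qquad∎$$

*Proof of Lemma 2.6.* At least $s/16$ rows contain at least $s/16$ entries of absolute value at least one. Put $h=\sqrt s/1000$. For each such row $i$, (6) gives
$$\mathbb P\big[\,|(X\mathbf 1_T)_i|\le h\,\big]\le4(2h+1)/\sqrt s\le0.012 .$$
By Markov's inequality, except with probability at most $0.024$, at least $s/32$ coordinates of $X\mathbf 1_T$ have absolute value at least $h$. Condition on such a set $T$ and apply (6) to $S$. The conditional probability of the event in the lemma is at most
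$$(2c_0s/h+1)\sqrt{32/s}\le0.017 .$$
The total is less than $1/20$. ∎
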